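# The Price of Stale Similarity in Diverse Client Selection for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse client selection lets a few representative clients stand in for many redundant ones. To know which clients are redundant, however, the server must hear from them, so its knowledge is always out of date. We determine the cost of this for strongly convex objectives, allowing the redundancy to be approximate and to change with the model. We reduce accelerated federated optimization to online learning of the redundancy. Each mistake of the learner costs only polylogarithmically many polls of the clients, and there is no error floor. Lower bounds for all randomized methods, including those with local steps, then give the minimax number of rounds up to logarithms. Staleness costs $r$ polls for a fixed unknown structure of rank $r$, and $\log|\mathcal H|$ polls for a moving structure from a family $\mathcal H$. If the structure moves freely and individual losses may be nonconvex, staleness erases the entire benefit, even when all clients but one have the same gradient at every point. For convex clients of fixed rank $r$ on ill-conditioned problems, about $\sqrt r$ selected clients per round match full participation, whereas oblivious sampling from $N$ clients needs $\sqrt N$.

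## 1 Introduction

A federated server can reach only a few clients per round, and many clients carry nearly the same information. Balakrishnan et al. (2022) turned this observation into DivFL, which selects clients through a facility location objective on their gradients. They prove an error bound $O(1/t)+O(\epsilon)$, assuming that the selected clients approximate the full gradient within $\epsilon$ at every round.

That bound leaves three questions open. It shows no advantage over random sampling. It does not say how many clients to select. It also sets aside a circularity: measuring the current similarities takes the very communication that selection should save. The practical version of DivFL uses stale similarities, and its authors name the effect of outdated selection as a challenge.

We answer these questions in a minimax model. Suppose that, between any two models, the changes of the $N$ client gradients lie within relative distance $\delta$ of an $r$-dimensional subspace of client space. The subspace may depend on the two models, just as DivFL's clusters change between rounds. For convex clients, condition number $\kappa=L/\mu$ and $K$ clients per round, our algorithm uses

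$$\tilde O\Big(\sqrt\kappa+\frac{N(1+m)+\sqrt{r\kappa}+N^{3/4}\sqrt{\delta/\mu}}{K}\Big)$$

rounds. Here $m$ is the number of mistakes needed to learn the subspaces online. Every contact is counted, and the price of staleness is the additive term $Nm/K$.

The difficulty is to find the mistakes. An accelerated run can be spoiled by a few unsampled clients at a few iterates, and polling everyone at every iterate is too expensive. We show how to locate such an iterate with polylogarithmically many polls.

## 2 Background and Related Work

We minimize
$$f(w)=\frac1N\sum_{k=1}^N F_k(w),\qquad w\in\mathbb R^d,$$
starting from $0$. An *$\varepsilon$-solution* satisfies $\|w-w^*\|^2\le\varepsilon\|w^*\|^2$.

In each round the server selects at most $K\le N$ clients. Each sees the history of earlier rounds, makes up to $E$ adaptive evaluations of $(F_k,\nabla F_k)$, and reports them. Our algorithm uses $E=1$, and our lower bounds allow any $E$. A *pass* polls all clients at one point and takes $\lceil N/K\rceil$ rounds. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2N\kappa E/\varepsilon)$ and no dependence on $d$.

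**Client Selection.** DivFL adapts the coreset method CRAIG (Mirzasoleiman et al., 2020). Stratified and clustered sampling reduce variance given a good grouping (Zhao & Zhang, 2014; Fraboni et al., 2021). FedSteer (Zhang et al., 2026, arXiv:2606.10124) reconstructs stale updates from a cached core set, with a bound that retains the estimator's variance. These works do not determine the cost of learning the structure.

**Finite Sums and Similarity.** Without redundancy, the optimal number of gradient queries is $\tilde\Theta(N+\sqrt{N\kappa})$ for convex clients (Allen-Zhu, 2017; Woodworth & Srebro, 2016). It is $\tilde\Theta(N+N^{3/4}\sqrt\kappa)$ under mean-square smoothness (Allen-Zhu, 2018; Zhou & Gu, 2019).

Average second-order similarity is the case of our assumption in which the subspace is known to be $\operatorname{span}\{\mathbf 1\}$. With local proximal steps, it allows $\tilde O(N+N^{3/4}\sqrt{\delta/\mu})$ contacts (Khaled & Jin, 2023; Lin et al., 2023). Wang (2026, arXiv:2610.33835) studies it under a participation cap, and Bylinkin et al. (2026, arXiv:2601.08614) treat two known groups. The closest precedent for our term $\sqrt{r\kappa}$ is ClusterACDM (Allen-Zhu, Yuan & Sridharan, 2016), which handles linear models given a clustering of their feature vectors.

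**Techniques.** Our algorithm uses variance reduction (Johnson & Zhang, 2013), accelerated stochastic approximation (Lan, 2012), accelerated proximal points (Lin, Mairal & Harchaoui, 2015), and multilevel estimation of Moreau envelope gradients (Asi et al., 2021). Selection uses leverage scores (Drineas et al., 2006; Sarlós, 2006). The learners use the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011) and halving (Littlestone, 1988).

The lower bounds build on the chains of Arjevani & Shamir (2015) and Woodworth & Srebro (2016), and on randomly hidden link owners as in Wang (2026). They also use the bounded reparametrization of Carmon et al. (2020) and the smooth progress indicator of Arjevani et al. (2023). The main new ingredients are the error localization in Lemma 3 and the moving instance in Appendix B.

## 3 Client Selection with Audits

### 3.1 Approximating the Full Gradient

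Let $G(x,y)\in\mathbb R^{N\times d}$ have rows $\nabla F_k(x)-\nabla F_k(y)$. Suppose that the server knows $\nabla f(y)$ and expects the columns of $G=G(x,y)$ to lie near a subspace $V\subseteq\mathbb R^N$. Let the columns of $Q$ be an orthonormal basis of $V$, and let $Q_k$ be its $k$-th row.

Draw $n$ clients $k_j$ independently with probabilities $\tau_k=\|Q_k\|^2/\dim V$, and put $W=\frac1n\sum_j e_{k_j}e_{k_j}^\top/\tau_{k_j}$. Redraw until $Q^\top WQ\succeq I/2$. This diversity test requires the sample to cover every direction of $V$, and it needs no communication.

Query the selected clients at $x$ and $y$, and fit
$$\hat G=Q(Q^\top WQ)^{-1}Q^\top WG,$$
with $\hat G=0$ if $V=\{0\}$. Then query $n$ independent uniform clients $k'_j$ and set
$$\hat g=\nabla f(y)+\frac1N\sum_k\hat G_k+\frac1n\sum_j(G-\hat G)_{k'_j}.\tag{1}$$

**Lemma 1.** *If $n\ge8\dim V\cdot\log(3N)$, then $\mathbb E\|\hat g-\nabla f(x)\|^2\le 2\|P_{V^\perp}G\|_F^2/(Nn)$.*

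### 3.2 Learning Whom to Select

Fix a tolerance $\delta$. A *learner* proposes a subspace $V(x,y)$ for every pair of models, without communication. The pair is a *witness* against it if
$$\|P_{V(x,y)^\perp}G(x,y)\|_F^2>14N\delta^2\|x-y\|^2.$$
Two passes decide whether a pair is a witness. The learner changes its proposals only when it is handed a witness together with $G(x,y)$. It is a *$(q,m)$-learner* if its subspaces have dimension at most $q$ and it can be handed at most $m$ witnesses.

**Algorithm 1** (details in Appendix A)

1. Run an accelerated proximal point method. Handle each subproblem by steps 2–5.
2. Run an accelerated stochastic method, selecting clients by Section 3.1 with the learner's subspaces.
3. Check the result with full passes. If it is accurate, accept it.
4. Otherwise, recover the true solution through more strongly regularized subproblems. If one of those fails, investigate that failure instead.
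5. Use the true solution to search the failed trajectory for a faulty step. Poll all clients at the points used by that step, hand any witness to the learner, and retry the original subproblem.

## 4 Convergence Analysis

**Assumption 1.** *The average $f$ is $\mu$-strongly convex.*

**Assumption 2.** *One of the following holds, and determines an exponent $\nu$.*

- *(a) Every $F_k$ is convex and $L$-smooth. Then $\nu=1/2$.*
- *(b) $\|G(x,y)\|_F\le\sqrt N L\|x-y\|$ for all $x,y$. Then $\nu=3/4$.*

Condition (a) implies (b), and (b) implies that $f$ is $L$-smooth.

**Assumption 3** (Redundancy). *There is a pattern $U$, meaning a map from pairs $(x,y)$ to subspaces of $\mathbb R^N$ of dimension at most $r$, such that*
$$\|P_{U(x,y)^\perp}G(x,y)\|_F\le\sqrt N\,\delta\|x-y\|\quad\text{for all }x,y.$$

Three examples connect this to diverse selection.

- If at every model some $s$ clients have facility location cost zero, Assumption 3 holds with $r=2s$ and $\delta=0$.
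- Any set $S$ of $r$ representatives gives a constant pattern with $\delta^2=\frac1N\sum_k\min_{i\in S}\operatorname{Lip}(\nabla F_k-\nabla F_i)^2$.
- If every loss is a mixture of $r$ common losses, as under pure label skew, the pattern is constant and $\delta=0$. No two clients need be alike.

**Lemma 2.** *Let Assumptions 2–3 hold with $\mu\le\delta\le L$. If $U$ is constant, there is an $(\tilde O(r),\tilde O(r))$-learner. If $U$ belongs to a known finite family $\mathcal H$, there is an $(\tilde O(r),\log_2|\mathcal H|)$-learner.*

**Setup.** Fix a $(q,m)$-learner with tolerance $\delta\le L$. Let $\Lambda=\log(4N\kappa/\varepsilon)$ and $\theta=c_0\Lambda^{-6}$, for a small absolute constant $c_0$. Define
$$B=\min\{N,\max\{K,\lceil8q\log(3N)\rceil\}\},\qquad J=\lceil\log_2(N/B)\rceil,$$
$$\lambda_0=\mu+\frac{450\,\delta}{\theta\sqrt N}+\frac{L(B^{2\nu}+K^2)}{N^2},\qquad\beta=4^J\lambda_0 .$$
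Let $h(z)=\min_x f(x)+\frac\beta2\|x-z\|^2$, with minimizer $\operatorname{prox}(z)$. The function $h$ is convex and $\beta$-smooth, is minimized at $w^*$, and has gradient $\beta(z-\operatorname{prox}(z))$.

One pass gives $\nabla f(0)$. If it is nonzero, rescale so that $\|\nabla f(0)\|=\mu$. Then $1/\kappa\le\|w^*\|\le1$.

**Lemma 3** (Solve or refute). *Let Assumptions 1–2 hold, $\|c\|\le1$ and $e^{-O(\Lambda)}\le\xi\le1$. A procedure using $\tilde O(N/K)$ expected rounds returns, with probability at least $1/2$, either a witness or a point within $\xi$ of $\arg\min_x h(x)+\frac{\lambda_0}2\|x-c\|^2$. Otherwise it returns nothing.*

**Theorem 1** (Convergence of Algorithm 1). *Under Assumptions 1–2, with any $(q,m)$-learner, Algorithm 1 returns an $\varepsilon$-solution almost surely. Its expected number of rounds is*
$$\tilde O\Big(\sqrt\kappa+\frac{N(1+m)+q^\nu\sqrt\kappa+N^{3/4}\sqrt{\delta/\mu}}K\Big).$$

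The *minimax complexity* is the least number of rounds that guarantees an $\varepsilon$-solution with probability $2/3$. The worst case is taken over dimensions, patterns (or families of them) and losses. Put
$$\mathcal R(m)=\sqrt\kappa+\frac1K\Big(N+\min\big\{N^\nu\sqrt\kappa,\ Nm+r^\nu\sqrt\kappa+N^{3/4}\sqrt{\delta/\mu}\big\}\Big).$$
Thus $\mathcal R(\infty)$ is the complexity with no redundancy at all.

**Theorem 2** (The price of staleness). *Let $3\le r\le N$, $\delta\ge0$ and $\varepsilon\le1/16$. Under Assumptions 1, 2(b) and 3, the minimax complexity is as follows.*

| | Setting | Rounds |
|---|---|---|
| (i) | The server can look up $U(x,y)$ for free | $\tilde\Theta(\mathcal R(0))$ |
| (ii) | $U$ lies in a known family of at most $2^m$ patterns | $\tilde\Theta(\mathcal R(m))$ |
| (iii) | $U$ is constant and unknown | $\tilde\Theta(\mathcal R(r))$ |
| (iv) | $U$ is arbitrary and unknown | $\tilde\Theta(\mathcal R(\infty))$ |
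| (v) | As in (iii), but selection is oblivious: it never depends on replies | $\tilde\Theta(\mathcal R(\infty))$ |

*Under Assumption 2(a), with $\nu=1/2$, all five upper bounds hold. So do the lower bounds in (i), (iii) and (v), and in (ii) for $m\le r$. In (iii), one algorithm attains the best bound over all valid pairs $(r,\delta)$ without knowing them.*

**An advantage over random sampling.** Take convex clients with a constant pattern, $r=O(1)$, $\delta=0$, $\kappa=N^2$ and $K=1$. Algorithm 1 uses $\tilde O(N)$ contacts. Every oblivious method needs $\Omega(N^{3/2})$ in the worst case. That is also the best guarantee from the general methods of Section 2, since the ordinary similarity constant can be of order $L$.

**The subset size.** For convex clients with a constant pattern, $\delta=0$ and $\kappa\ge N^2r$, the complexity is $\tilde\Theta(\sqrt\kappa(1+\sqrt r/K))$. Up to logarithms, $K=\sqrt r$ is necessary and sufficient to match full participation. Oblivious sampling needs $K=\sqrt N$.

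**Fresh and stale similarity.** The upper bound in (i) needs only the current Gram matrix $GG^\top$, whose top $r$ eigenvectors give an $(r,0)$-learner. The instance behind (iv) has facility location cost zero with two clients at every model. So the existence of perfect representatives does not by itself help a server that must pay to find them.

We sketch Lemma 3 and give complete proofs in the appendices. Given the true solution of a subproblem, the potential of the accelerated method can be evaluated at any iterate with a few passes. Its increase over an interval of steps can then be compared with what the sampled gradients predict. After a failure the two disagree, and bisection finds one step where they do. A failing subproblem gets its true solution from subproblems with twice the regularization. Only the first failure at each level is followed, so the costs of the levels add.

## 5 Conclusion

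Diverse selection gives polynomial savings over oblivious sampling, and the cost of stale similarity is additive. One case of Theorem 2 remains open: for individually convex clients, we do not know whether a moving pattern is harder than a constant one. The analysis assumes exact local gradients and available clients, and the gains concern ill-conditioned problems. We have not optimized the logarithmic factors or run experiments. The learner for general $\mathcal H$ is not claimed to be computationally efficient.

## Appendix

## A Complete Convergence Analysis

### A.1 Selection and Learning

**Proof of Lemma 1.** Let $q'=\dim V\ge1$ and $G^\perp=P_{V^\perp}G$. The matrix $Q^\top WQ$ has mean $I$ and is a sum of $n$ independent positive semidefinite matrices of norm $q'/n$. For such a sum, the matrix Chernoff bound (Tropp, 2012) gives
$$\Pr(\lambda_{\min}\le1/2)\le q'e^{-n/(8q')}\le1/2.$$
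Since $Q^\top G^\perp=0$, the summands of $Q^\top WG^\perp$ have mean zero. Hence $\mathbb E\|Q^\top WG^\perp\|_F^2\le(q'/n)\|G^\perp\|_F^2$ before conditioning. Conditioning on acceptance at most doubles this, and the inverse in $\hat G$ has norm at most 2. Therefore
$$\mathbb E\|G-\hat G\|_F^2\le(1+8q'/n)\|G^\perp\|_F^2\le2\|G^\perp\|_F^2.$$
This also holds for $V=\{0\}$. Given $\hat G$, the estimate (1) is unbiased with variance at most $\|G-\hat G\|_F^2/(Nn)$. ∎

**Proof of Lemma 2.** Normalize $Z=G(x,y)/(\sqrt N\delta\|x-y\|)$, so that $\|Z\|_F^2\le\Gamma:=L^2/\delta^2$. Say that $Z$ *fits* a subspace $U'$ if $\|P_{U'^\perp}Z\|_F\le1$.

For a sequence $Z_1,\dots,Z_t$ obeying this norm bound, let $M_t=\sum_{s\le t}Z_sZ_s^\top$. Let $V_t$ be spanned by the eigenvectors of $M_t$ with eigenvalue at least 1. Call $Z$ *novel* after $t$ terms if $\operatorname{tr}Z^\top(I+M_t)^{-1}Z>7$. We use three facts.

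1. A matrix that is not novel has $\|P_{V_t^\perp}Z\|_F^2\le14$, because $P_{V_t^\perp}\preceq2(I+M_t)^{-1}$.
2. If all terms fit $U'$, then $\dim V_t\le\dim U'+t$. Indeed, the eigenvalues after the first $\dim U'$ sum to at most $\operatorname{tr}P_{U'^\perp}M_t\le t$.
3. If all terms fit one subspace of dimension at most $r$, and each was novel when added, then $t\le m_0:=r(1+2\log\Gamma)$.

For the third fact, each novel term multiplies $\det(I+M)$ by more than 8. Fischer's inequality and AM–GM give $t\log8\le r\log(1+t\Gamma/r)+t$. Hence
$$t\le r\log(1+t/r)+r\log\Gamma\le(r+t)/2+r\log\Gamma.$$

For a constant pattern, propose $V_t$ and append each witness to the sequence. Witnesses are novel, so $m\le m_0$ and $q\le r+m_0$.

For a family $\mathcal H$, keep the patterns that are consistent with all past witnesses. Given $(x,y)$, let $\mathcal S$ contain every matrix with $\|Z\|_F^2\le\Gamma$ that fits $U'(x,y)$ for at least half of the surviving patterns $U'$. Starting from the empty sequence, append novel members of $\mathcal S$ until none remains, and propose $V_t$.

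By averaging, any finite collection from $\mathcal S$ has at least half of its members fitting one pattern. Deleting terms preserves the novelty of the others, so $t\le2m_0$. Repeating the averaging covers all terms with at most $1+\log_2(2m_0)$ patterns. Fact 2, applied to the sum of their subspaces, gives $\dim V_t=\tilde O(r)$.

By Fact 1, the matrix of a witness lies outside $\mathcal S$. It therefore eliminates more than half of the surviving patterns, and never the true one. ∎

### A.2 An Accelerated Template

Let $\phi$ be convex and $H$-smooth, and write $D_\phi(u,z)=\phi(u)-\phi(z)-\langle\nabla\phi(z),u-z\rangle$. Let $X$ be closed and convex, $\alpha\le1/(4H)$, $a_t=\alpha t$ and $A_t=\sum_{s\le t}a_s$. From $x_0=v_0\in X$, iterate
$$z_t=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},\quad v_t=\Pi_X(v_{t-1}-a_tg_t),\quad x_t=\frac{A_{t-1}x_{t-1}+a_tv_t}{A_t}.\tag{2}$$
For $u\in X$, define
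$$\Phi_t=A_t(\phi(x_t)-\phi(u)),\qquad \Psi_t(g)=a_t\langle g,v_t-u\rangle+\tfrac14\|v_t-v_{t-1}\|^2.$$

**Lemma 4.** *For any vectors $g_t,\bar g_t$, with $e_t=\bar g_t-g_t$,*
$$\Phi_t-\Phi_{t-1}\le\Psi_t(\nabla\phi(z_t))-a_tD_\phi(u,z_t),\tag{3}$$
$$\Psi_t(\bar g_t)\le\tfrac12\|v_{t-1}-u\|^2-\tfrac12\|v_t-u\|^2+a_t\langle e_t,v_{t-1}-u\rangle+a_t^2\|e_t\|^2.\tag{4}$$

*Proof.* Let $l$ be the tangent of $\phi$ at $z_t$. Smoothness and $2Ha_t^2\le A_t$ give
$$A_t\phi(x_t)\le A_{t-1}l(x_{t-1})+a_tl(v_t)+\tfrac14\|v_t-v_{t-1}\|^2.$$
Now $l(x_{t-1})\le\phi(x_{t-1})$ and $l(v_t)=\phi(u)-D_\phi(u,z_t)+\langle\nabla\phi(z_t),v_t-u\rangle$. This proves (3).

The projection satisfies
$$2a_t\langle g_t,v_t-u\rangle\le\|v_{t-1}-u\|^2-\|v_t-u\|^2-\|v_t-v_{t-1}\|^2.$$
Together with $a_t\langle e_t,v_t-v_{t-1}\rangle\le a_t^2\|e_t\|^2+\frac14\|v_t-v_{t-1}\|^2$, this proves (4). ∎

### A.3 Gradients of the Envelope

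Fix $z$. Let $\psi=f+\frac\beta2\|\cdot-z\|^2$ and $\Delta(p)=\psi(p)-\min\psi$.

**One epoch.** Suppose that we hold a point $p$ and a vector $g=\nabla f(p)+e$. We show that $O(B/K)$ rounds produce $p^+$ with
$$\mathbb E\Delta(p^+)\le\tfrac12\Delta(p)+\tfrac5{4\beta}\|e\|^2.\tag{5}$$

Let $\phi=\psi+\langle e,\cdot\rangle$, with minimizer $u$ and gap $\tilde\Delta(\cdot)=D_\phi(\cdot,u)$. Run (2) from $p$ on $\mathbb R^d$, using $K$ independent uniform clients per step:
$$g_t=g+\beta(z_t-z)+\frac1K\sum_j\big(\nabla F_{k_j}(z_t)-\nabla F_{k_j}(p)\big).$$
This is unbiased for $\nabla\phi(z_t)$, with variance at most
$$\frac{4B\beta}K\big(D_\phi(u,z_t)+D_\phi(p,u)\big).$$
To check this, split each gradient difference at $u$, and note that $\beta\ge\lambda_0N^2/B^2\ge LB^{2\nu-2}$. Under 2(a), use $\|\nabla F_k(x)-\nabla F_k(y)\|^2\le2LD_{F_k}(x,y)$ and $L\le B\beta$. Under 2(b), use $\|x-y\|^2\le2D_\phi(x,y)/\beta$ and $L^2\le B\beta^2$.

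Take $T=\lceil2048B/K\rceil$ steps with $\alpha=K/(64B\beta T)$. This is admissible because $L+\beta\le2\beta B^2/K^2$. It gives $A_T\ge16/\beta$ and $4a_tB\beta/K\le1/16$. Sum (3) and (4) with $\bar g_t=\nabla\phi(z_t)$. The terms $-a_tD_\phi(u,z_t)$ absorb their part of the variance, so
$$A_T\mathbb E\tilde\Delta(x_T)\le\tfrac12\|p-u\|^2+\tfrac1{16}A_T\tilde\Delta(p)\le\tfrac18A_T\tilde\Delta(p).$$
Strong convexity and Young's inequality give $\Delta\le2\tilde\Delta+\|e\|^2/\beta$ and $\tilde\Delta\le2\Delta+\|e\|^2/\beta$. Thus (5) holds with $p^+=x_T$.

**Precise queries.** Repeat epochs from $0$ with exact gradients, obtained by passes, until $\|\nabla\psi(p)\|\le\tau$. This certifies $\nabla h(z)$ within $\tau$ and $h(z)$ within $\tau^2/(2\beta)$. Below, $\|z\|=O(1)$ and all tolerances are at least $e^{-O(\Lambda^2)}$ in units where $L=1$. By (5), each precise query costs $\tilde O(N/K)$ expected rounds.

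**Cheap queries.** For a radius $R$ and $0\le\ell\le J$, put $\omega_\ell=\theta\lambda_0R\,2^{(J-\ell)/2}$.

**Lemma 5.** *Suppose that $\nabla f(y)$ is known and $\|y-\operatorname{prox}(z)\|\le2R$. There is a level-$\ell$ query that takes $\tilde O(2^{\ell-J}N/K)$ rounds and returns a vector $Y^\ell$ and a list of $\tilde O(1)$ pairs. Except with probability $e^{-C\Lambda}$, for any chosen constant $C$, either $\|Y^\ell-\nabla h(z)\|\le\omega_\ell$ or the list contains a witness.*

*Proof.* Let $n=B2^\ell$. Run epochs from $p_0=y$. Estimate $\nabla f(p_s)$ by (1) with $V(p_s,y)$ if $\ell<J$, and by a pass if $\ell=J$. List the pairs $(p_s,y)$.

If $(p_s,y)$ is not a witness, Lemma 1 gives
$$\mathbb E\|e\|^2\le\frac{28\delta^2}n\|p_s-y\|^2\le\frac{28\delta^2}n\Big(8R^2+\frac{4\Delta(p_s)}\beta\Big).$$
Let $\gamma_s$ be the expectation of $\Delta(p_s)$ times the indicator that no earlier pair is a witness. Since $n\beta^2\ge N\lambda_0^2\ge450^2\delta^2$, inequality (5) yields
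$$\gamma_{s+1}\le\tfrac34\gamma_s+\frac{280\delta^2R^2}{n\beta}.$$
Also $\gamma_0\le2(L+\beta)R^2$ and $\delta^2R^2/n\le\omega_\ell^2/450^2$. After $S=O(\Lambda)$ epochs, therefore, $2\beta\gamma_S\le2500\,\omega_\ell^2/450^2=\omega_\ell^2/81$.

By Markov's inequality, with probability at least $8/9$, either a witness is listed or $\beta(z-p_S)$ is within $\omega_\ell/3$ of $\nabla h(z)$. Repeat independently $O(\Lambda)$ times and merge the lists. Return the candidate that is the center of the smallest ball containing a majority of the candidates (Nemirovski & Yudin, 1983). Except with probability $e^{-C\Lambda}$, a witness is listed or a majority is within $\omega_\ell/3$. In the latter case the output is within $\omega_\ell$. ∎

### A.4 Locating an Error in a Failed Run

Let $\lambda_0\le\lambda<\beta$ and $\phi=h+\frac\lambda2\|\cdot-c\|^2$. A *run* from $x_0$ with radius $R$ first computes a point $y$ within $R$ of $\operatorname{prox}(x_0)$, together with $\nabla f(y)$. Let $X$ be the ball of radius $R$ around $x_0$. Since $\operatorname{prox}$ is nonexpansive, Lemma 5 applies throughout $X$.

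The run performs (2) on $X$ with $\alpha=1/(8\beta)$ and $T=2^{J+5}$. Thus
$$A_T\ge64/\lambda_0,\qquad a_t\le128/(\lambda_0T).$$
At step $t$, define queries $Y_t^0,\dots,Y_t^J$ at $z_t$ with independent random seeds. A query is executed only when its value is needed, and the value is then stored. Let $C_t^\ell$ be the projection of $Y_t^\ell-Y_t^{\ell-1}$ onto the ball of radius $3\omega_\ell$ around $0$. With independent $b_t^\ell\sim\text{Bernoulli}(2^{-\ell})$, set
$$\bar g_t=\lambda(z_t-c)+Y_t^0+\sum_{\ell=1}^JC_t^\ell,\qquad g_t=\lambda(z_t-c)+Y_t^0+\sum_{\ell=1}^J2^\ell b_t^\ell C_t^\ell .$$
Only $g_t$ is computed, so a run costs $\tilde O(N/K)$ expected rounds.

Whether or not the learner is right, $e_t=\bar g_t-g_t$ is a martingale difference with variance at most $9J\theta^2\lambda_0^2R^22^J$. Hence $\sum_ta_t^2\mathbb E\|e_t\|^2\le(68\theta\sqrt JR)^2$. Define
$$\Xi=\Big|\sum_ta_t\langle e_t,v_{t-1}-x_0\rangle\Big|+R\Big\|\sum_ta_te_t\Big\|+\sum_ta_t^2\|e_t\|^2.$$
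Orthogonality of martingale differences gives $\mathbb E\Xi\le204\theta\sqrt JR^2$.

Call the run *typical* if $\Xi\le R^2$ and the conclusion of Lemma 5 holds for all $T(J+1)$ queries, executed or not. A run is atypical with probability $O(\theta\sqrt J)$.

**Lemma 6.** *Suppose that, after a run, we are given $u\in X$ with $\|x_T-u\|>R/2$ and $\|\nabla\phi(u)\|\le\lambda R/80$. There is a search costing $\tilde O(N/K)$ expected rounds which, if the run was typical, finds a witness with probability at least $3/4$.*

*Proof.* Define the defect $d_t=\Phi_t-\Phi_{t-1}-\Psi_t(\bar g_t)$. Strong convexity gives
$$\phi(x_T)-\phi(u)\ge\lambda R^2/8-\lambda R^2/40=\lambda R^2/10,$$
so $\Phi_T\ge6R^2$. Summing (4) gives $\sum_t\Psi_t(\bar g_t)\le R^2/2+\Xi$ for every $u\in X$, including one that depends on the run. The average defect is therefore at least $4R^2/T$.

Suppose that $\|Y_t^\ell-\nabla h(z_t)\|\le\omega_\ell$ for all $\ell$ at some step $t$. Then nothing is clipped, and $\bar g_t=\lambda(z_t-c)+Y_t^J$. By (3),
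$$d_t\le2Ra_t\omega_J\le256\theta R^2/T<2R^2/T.$$
So in a typical run, every step with $d_t\ge2R^2/T$ has a witness in one of its lists.

We can estimate the average defect over any interval within $\zeta=R^2/(T(J+5))$, using $\tilde O(N/K)$ rounds. The terms $\Phi_t-\Phi_{t-1}$ telescope, so three precise queries give their average within $\zeta/2$. The only other unknown terms are $a_t\langle C_t^\ell,v_t-u\rangle$. Clipping bounds their magnitude by $768\theta\,2^{(J-\ell)/2}R^2/T$.

Condition on the values of all the queries $Y_t^\ell$. By Hoeffding's inequality, $\tilde O(2^{J-\ell})$ uniformly sampled steps give the level-$\ell$ average within $\zeta/(2J)$, except with probability $1/(8J(J+5))$. Each sample costs $\tilde O(2^{\ell-J}N/K)$ rounds.

Now bisect $J+5$ times, each time keeping the half with the larger estimate. With probability at least $3/4$, all estimates are accurate. Each bisection then lowers the true average by at most $2\zeta$, so the final step has $d_t\ge2R^2/T$. Execute its $J+1$ queries and test all listed pairs by passes. ∎

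### A.5 Proof of Lemma 3

We define $\mathrm{Solve}(\lambda,c,\xi)$ for $\lambda=2^j\lambda_0\le\beta$, under the precondition $\|c-w^*\|+\xi\le3$. Let $x^*$ minimize $\phi=h+\frac\lambda2\|\cdot-c\|^2$. Firm nonexpansiveness bounds both $\|x^*-c\|$ and $\|x^*-w^*\|$ by $\|c-w^*\|$. A call either returns a point within $\xi$ of $x^*$ or terminates the entire procedure.

**Base case.** If $\lambda=\beta$, then $\phi$ has condition number at most 2. Use gradient descent with precise queries.

**Attempt.** Otherwise, let $R_s=4\cdot2^{-s}$, and let $S$ be least with $R_S\le\xi\lambda/(16\beta)$. From $x^0=c$, obtain $x^{s+1}$ by a run from $x^s$ with radius $R_s$. Compute $\nabla\phi(x^S)$ within $\lambda\xi/4$ by a precise query.

If the computed norm is at most $\lambda\xi/2$, return $x^S$, which is then within $\xi$ of $x^*$. Otherwise the test fails, and $\|x^S-x^*\|>\lambda\xi/(8\beta)\ge2R_S$.

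**Recovery.** After a failed test, let $\xi'=\lambda R_S/(640\beta)$ and $u_0=c$, and iterate
$$u_{i+1}=\mathrm{Solve}\big(2\lambda,(c+u_i)/2,\xi'\big).$$
By induction, $\|u_i-w^*\|\le\|c-w^*\|+2\xi'$, so the preconditions hold. The exact version of this iteration is a $\frac12$-contraction with fixed point $x^*$. Thus $\|u_i-x^*\|\le3\cdot2^{-i}+2\xi'$.

Unless a recursive call terminates the procedure, $O(\log(1/\xi'))$ calls produce $u$ with $\|u-x^*\|\le4\xi'$. This point satisfies
$$\|\nabla\phi(u)\|\le\lambda R_S/80,\qquad\|x^0-u\|\le R_0,\qquad\|x^S-u\|>R_S.$$
Hence some $s$ has $\|x^s-u\|\le R_s$ and $\|x^{s+1}-u\|>R_s/2$. Apply Lemma 6 to that run. Then terminate the entire procedure, returning the witness if one was found.

**Cost and success.** A call whose test fails never returns to its parent. So at most one test fails at each depth, and the depth is at most $2J=O(\Lambda)$. Each level divides $\xi$ by at most $20480\cdot16^J$, so $\log(1/\xi)=O(\Lambda^2)$ throughout.

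There are therefore $O(\Lambda^3)$ calls, $O(\Lambda^5)$ runs and at most one search. Together they cost $\tilde O(N/K)$ expected rounds. For small $c_0$, all runs are typical with probability at least $3/4$. A solution or a witness is thus returned with probability at least $9/16$. ∎

### A.6 Proofs of the Upper Bounds

**Proof of Theorem 1.** The function $h_0(c)=\min_xh(x)+\frac{\lambda_0}2\|x-c\|^2$ is $\lambda_0$-smooth and is minimized at $w^*$. Its strong convexity modulus is at least $(1/\mu+1/\beta+1/\lambda_0)^{-1}\ge\mu/3$. To obtain $\nabla h_0(c)$ within $\lambda_0\xi$, repeat Lemma 3 until it returns a point, handing every witness to the learner.

Run (2) for $h_0$ on the unit ball, with $\alpha=1/(4\lambda_0)$ and $T=\lceil10\sqrt{\lambda_0/\mu}\rceil$. Then $12/\mu\le A_T=O(1/\mu)$. For $\xi\le\mu/\lambda_0$, Lemma 4 gives
$$\|x_T-w^*\|^2\le\tfrac14\|x_0-w^*\|^2+O(\lambda_0\xi/\mu).$$
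With $\xi=e^{-\Theta(\Lambda)}$, $O(\Lambda)$ restarts reach squared error $\varepsilon/\kappa^2$.

We need $\tilde O(\sqrt{\lambda_0/\mu})$ returned points, and at most $m$ witnesses occur. Given the past, each use of Lemma 3 yields one or the other with probability at least $1/2$. The expected number of rounds is thus $\tilde O((m+\sqrt{\lambda_0/\mu})N/K)$. Substitute $\lambda_0$ and use $B^\nu\le K+\tilde O(q^\nu)$. ∎

**Upper bounds in Theorem 2.** The learner $V=\mathbb R^N$, with tolerance zero, gives $\tilde O(\mathcal R(\infty))$. In this case $J=0$, so only passes and uniform samples are used. Each epoch has fixed length and follows a pass, so the selections can be scheduled in advance, ignoring unused replies. This covers (iv) and (v).

For the other rows, replace $\delta$ by $\min\{L,\max\{\delta,\mu\}\}$. Use $V=U$ in (i) and Lemma 2 in (ii)–(iii), or the preceding method if its bound is smaller. Markov's inequality converts expected rounds into success probability $2/3$.

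For unknown $(r,\delta)$ in (iii), interleave the preceding method with $O(\Lambda^2)$ copies that use dyadic guesses. Stop a copy if its subspace exceeds its dimension budget. The outputs of $\mathrm{Solve}$ are certified whatever the learner does, so the first copy to finish is correct. ∎

## B Lower Bounds

Here $c$ and $C$ denote small and large absolute constants.

### B.1 Hidden Chains

Take $I\le N/2$ chains of length $n$. Choose $In$ distinct coordinates of $\mathbb R^d$ uniformly at random, and call them $s_{ij}$ for $i\le I$ and $1\le j\le n$. Put $s_{i0}=1$, $\eta=1/(20n)$ and $b=33\mu n^2$. Define the even convex function $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(t)=\operatorname{sign}(t)\min\{(|t|-5\eta)_+,5\eta\}.$$
Link $(i,j)$ is the term $\varphi(s_{i,j-1}-s_{ij})$. Let $H$ be $b$ times the sum of all links. Every link has $\sigma$ owners, and no client owns consecutive links of a chain. We divide $H$ among the clients in two ways.

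**The plain instance.** Let $H_k$ be $Nb/\sigma$ times the sum of the links owned by $k$. These links involve disjoint coordinates. So $H_k$ is convex and $(2Nb/\sigma)$-smooth, and
$$\frac1N\sum_k\|\nabla H_k(x)-\nabla H_k(y)\|^2\le\frac{8Nb^2}\sigma\|x-y\|^2.\tag{6}$$

**The moving instance.** Take $I=\sigma=1$ and drop the index $i$. Fix smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0$ vanish on $[-1,1]$ and equal 1 outside $(-2,2)$. Let $\chi_1(0)=1$ and $\chi_1=0$ on $[1,\infty)$. Define
$$\Theta_j=\chi_1\Big(\sum_{l\ge j}\chi_0(s_l/\eta)^2\Big),\qquad \mathcal B_j=b\,\Theta_j\big[\varphi(s_{j-1}-s_j)-\varphi(s_{j-1})\big],$$
$$H_k=H-\sum_j\mathcal B_j+N\sum_{j\text{ owned by }k}\mathcal B_j .$$
On the support of $\mathcal B_j$ we have $|s_{j-1}|\ge3\eta$, and $|s_l|\le2\eta$ for all $l\ge j$. These closed sets are pairwise disjoint. Hence, at every point, all clients but at most one have the same gradient.

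Where the argument of $\chi_1$ is at most 1, its gradient has norm at most $C/\eta$. Its Hessian is diagonal with norm at most $C/\eta^2$. So $\|\nabla\Theta_j\|\le C/\eta$ and $\|\nabla^2\Theta_j\|\le C/\eta^2$. On the support of $\Theta_j$, the bracket is $O(\eta^2)$, and its gradient is $O(\eta)$ and $C$-Lipschitz. Thus $\mathcal B_j$ is $Cb$-smooth, and by disjointness so is any sum of distinct $\mathcal B_j$. At most two clients have a deviating gradient at $x$ or $y$, so (6) holds with $C$ in place of 8.

**The losses.** In both instances $H=\frac1N\sum_kH_k$. Let $\rho(x)=R\,\varrho(\|x\|/R)\,x/\|x\|$, with $\rho(0)=0$. Here $\varrho$ is a fixed smooth concave function that is the identity on $[0,1]$ and constant on $[2,\infty)$. The map $\rho$ is 1-Lipschitz, is bounded by $2R$, and has a $(C/R)$-Lipschitz Jacobian. Set
$$F_k(x)=\mu\|x\|^2+H_k(\rho(x)).$$

The gradients of the $H_k$ are bounded by $\mu\operatorname{poly}(N,n)$. Choose $R=\operatorname{poly}(N,n)\ge2\sqrt{In}$ so large that composing with $\rho$ worsens the smoothness and convexity constants by at most $\mu$. Then $f$ is $\mu$-strongly convex, and so is each $F_k$ in the plain instance. Assumption 2 holds whenever
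$$1\le n\le c\sqrt\kappa\,(\sigma/N)^{1-\nu},\tag{7}$$
where the moving instance is used only under 2(b).

**The minimizer.** The function $\mu\|x\|^2+H(x)$ separates over chains. Setting all $s_{ij}=1$ costs $\mu n$ per chain. So its minimizer has squared norm at most $In$. It lies where $\rho$ is the identity, and therefore equals $w^*$.

If some $s_{ij}(w^*)\le1/2$, Jensen's inequality shows that its chain costs at least $bn\,\varphi(1/(2n))=33\mu n/32>\mu n$. Hence every $s_{ij}(w^*)$ exceeds $1/2$.

### B.2 Progress of an Arbitrary Algorithm

Let $\pi_i$ count the *revealed* links of chain $i$. It starts at zero, and increases by one after each round that selects an owner of link $(i,\pi_i+1)$. For a client $k$ selected in the current round, let $\pi_i^k=\pi_i+1$ if $k$ owns that link, and $\pi_i^k=\pi_i$ otherwise. In either case, $k$ does not own link $(i,\pi_i^k+1)$.

Consider the open set where $|s_{ij}|<\eta$ for all $j>\pi_i^k$. On it, $H_k$ depends neither on those coordinates nor on the owners of those links. In the plain instance, the later links owned by $k$ vanish. In the moving instance, the later terms $\mathcal B_j$ owned by $k$ vanish too. Moreover, $\chi_0$ ignores small coordinates, and $\Theta_j=1$ for $j>\pi^k$. The later terms of $H-\sum_j\mathcal B_j$ therefore equal $b\varphi(s_{j-1})$, which is zero except possibly for $j=\pi^k+1$.

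Define an *ideal execution* in which client $k$ replaces these coordinates by zero inside $H_k$.

**Lemma 7.** *For some $d=\operatorname{poly}(N,n,T,E)$, the following holds. If the ideal execution of a $T$-round algorithm reveals more than $In/2$ links with probability at most $1/2$, then the algorithm succeeds with probability less than $2/3$.*

*Proof.* Fix the algorithm's seed and the owners. In the ideal execution, each query $x$ of client $k$ is determined by the locations of the coordinates with $j\le\pi_i^k$. The counters themselves are determined by those locations. Conditionally on them, any other location is uniform over at least $d-In$ possibilities.

At most $4R^2/\eta^2$ coordinates of $\rho(x)$ have magnitude at least $\eta$. The same reasoning applies to the output $w$. Take a union bound over the $TKE+1$ points and $In$ coordinates. For polynomially large $d$, with probability at least $0.95$, all these unrevealed coordinates have magnitude below $\eta$. The real and ideal executions then coincide.

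Suppose also that at least $In/2$ links remain unrevealed. If $\|w\|\le R$, then $\|w-w^*\|^2\ge0.45^2In/2>\|w^*\|^2/16$. If $\|w\|>R$, then $\|w-w^*\|\ge\|w^*\|$. The success probability is thus at most $0.55$. ∎

### B.3 Proof of the Lower Bounds in Theorem 2

**The term $N/K$.** Let $F_k(x)=\frac\mu2\|x\|^2\pm x_1\mathbf 1\{k=k^*\}$, with a uniform sign and a uniform client $k^*$. The pattern is $\operatorname{span}\{\mathbf1\}$, with no error. No point solves both signs, so the success probability is at most $1/2+TK/N$. Hence $T\ge N/(6K)$.

Below, $n$ is the largest integer allowed by (7) and the other stated constraints. If there is none, the claimed term is $O(N/K)$ and is already proved.

**Terms common to all rows.** Use the plain instance with $2I$ fixed disjoint groups of size $\sigma=\lfloor N/(2I)\rfloor$. For each chain, one group owns the odd links and another owns the even links. A round reveals at most $\min\{I,K\}$ links, so Lemma 7 gives $T\ge In/(2\min\{I,K\})$. The vector $\mathbf 1$ and the group indicators span an exact, known pattern of dimension at most $2I+1$.

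- With $I=1$, we get $T\ge c\sqrt\kappa$.
- With $I=\lfloor(r-1)/2\rfloor$, we get $T\ge cr^\nu\sqrt\kappa/K$.
- With $I=\lfloor N/2\rfloor$, use the pattern $\operatorname{span}\{\mathbf1\}$ instead. By (6), Assumption 3 holds if $n\le cN^{-1/4}\sqrt{\delta/\mu}$. This gives $T\ge c\min\{N^\nu\sqrt\kappa,N^{3/4}\sqrt{\delta/\mu}\}/K$.

This proves (i), and these bounds apply to every row.

**The cost of discovery.** Take $I=\sigma=1$. Fix two disjoint sets of $N'=\lfloor N/2\rfloor$ clients. Draw the owners independently and uniformly, from the first set for odd links and from the second for even links.

When link $j-1$ is revealed in the ideal execution, the owner of link $j$ is still uniform. Until that owner is selected, the replies do not depend on its identity. So the probability of finding it within $t$ further rounds is at most $tK/N'$.

If more than $n/2$ links are revealed in $T$ rounds, at least $n/4$ of them took at most $4T/n$ rounds each. The expected number of such links is at most $4TK/N'$. Markov's inequality bounds the probability of this event by $16TK/(nN')$. By Lemma 7,
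$$T\ge cNn/K.\tag{8}$$

In the plain instance, $\mathbf 1$ and the owners' coordinate vectors span an exact constant pattern. Requiring $n\le r-1$ gives $T\ge c\min\{Nr,N^\nu\sqrt\kappa\}/K$, which proves (iii). There are at most $N^n$ such patterns. Requiring also $n\le m/\log_2N$ proves (ii) for $m\le r$, under either form of Assumption 2.

In the moving instance, the columns of $G(x,y)$ lie in the span of $\mathbf 1$ and the coordinate vectors of the clients that deviate at $x$ and at $y$. This is an exact pattern of rank at most 3, for every $n$. Hence (8) gives $T\ge cN^{3/4}\sqrt\kappa/K$, which proves (iv).

This pattern is determined by the owners and the hidden coordinates, so it lies in a known family of size at most $(Nd)^n$. All values of $n$ and $T$ in question are polynomial in $N$ and $\kappa$, so we may fix $d=\operatorname{poly}(N,\kappa,E)$. Requiring $n\le m/\log_2(Nd)$ proves (ii) for all $m$ under 2(b).

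**Oblivious selection.** Some client is selected at most $TK/N$ times in expectation. In the plain instance with $I=\sigma=1$, give it all odd links, and give another client all even links. The pattern is exact and constant, of dimension at most 3. The number of revealed links is at most twice the number of times that the first client is selected. It therefore exceeds $n/2$ with probability at most $4TK/(Nn)$. Lemma 7 gives $T\ge cN^\nu\sqrt\kappa/K$, which proves (v). ∎
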